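\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\lelr}{\le_{\rm lr}}
\newcommand{\Kw}{K^{\rm w}}
\newcommand{\Ke}{K^{\rm e}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\bmu}{\boldsymbol{\mu}}

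\begin{document}

\title{On Likelihood Ratio Order and Total Positivity\\ in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate total positivity of order two (MTP2) is studied for arbitrary distributions on $\R^d$. It is shown to be equivalent to the existence of conditional distributions which increase in the multivariate likelihood ratio order. It is also equivalent to the existence of a finite density satisfying the lattice inequality at all points, once each univariate reference measure is allowed to be counting measure on a certain set. This identifies the singular part of an MTP2 distribution and shows that absolute continuity is decided by the bivariate marginals. Finally, for a weakly convergent sequence of MTP2 distributions, we study convergence of the conditional distributions and prove that the sequence converges in total variation if and only if its bivariate marginals do.
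\end{abstract}

\section{Introduction}

Monotonicity of conditional distributions is a basic shape constraint in nonparametric regression. For one real covariate $X$ and one real response $Y$, the meaning of its likelihood ratio version was settled by \citet{DM}. With no regularity assumption, they proved that $\LL(Y \,|\, X = x)$ can be chosen to increase in the likelihood ratio order precisely when $\LL(X,Y)$ is totally positive of order two (their Theorem~13). They showed that each conditional distribution may then be taken to be a point mass or to have a density with respect to $\LL(Y)$, these densities forming a totally positive function (Theorem~18). They also treated conditional quantiles under weak convergence (Theorem~20). Their arguments use the total order of the real line.

With several covariates or responses, two notions of total positivity are in use. Write $x \wedge y$ and $x \vee y$ for the coordinatewise minimum and maximum, $A \wedge B := \{x \wedge y : x \in A, y \in B\}$, and similarly $A \vee B$.
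\begin{description}
\item[Functions:] $h : \R^d \to [0,\infty)$ is MTP2 if $h(x) h(y) \le h(x \wedge y) h(x \vee y)$ for all $x,y$.
\item[Distributions:] $R$ is MTP2 if $R(A) R(B) \le R(A \wedge B) R(A \vee B)$ for all Borel sets $A,B$.
\end{description}
The first notion, applied to a density with respect to a $\sigma$-finite product measure, underlies the work of \citet{KR} and \citet{Fallat}. The second is a form of the affiliation property of \citet{MW}, and \citet{CMS} showed that it is closed under weak convergence. If a Lebesgue density is given, affiliation amounts to the first inequality for almost all pairs $(x,y)$, see the appendix of \citet{MW}. More recently, \citet{FW} introduced a total positivity property of conditional distribution functions, assuming that the conditioning vector has a density. \citet{Pramanik} gave a density-free version of their property and related the two under regularity conditions. As far as we know, the structure of a general MTP2 distribution has not been determined for $d \ge 3$.

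The first aim of this paper is to determine it. After recalling the multivariate likelihood ratio order in Section~\ref{Sec:Order}, we extend the equivalence theorem of \citet{DM} to any number of covariates and responses (Theorem~\ref{Thm:Kernel}). Our main result, Theorem~\ref{Thm:Density}, then says that the two notions above coincide in general: a distribution is MTP2 if and only if it is an iterated integral of an MTP2 function, where the $j$-th reference measure is counting measure on an explicit set and the $j$-th marginal elsewhere. Thus the only source of singularity is that one coordinate is locally an increasing function of a single other coordinate. The density obeys a universal bound in terms of bivariate quadrant probabilities (Theorem~\ref{Thm:Bound}).

The second aim concerns weak convergence. We obtain convergence of conditional distributions given a vector, which implies that conditional independence passes to the limit if the conditioning variables have continuous marginals. We also find the total variation distance to the limit up to an error $o(1)$, whenever the univariate marginals converge in total variation (Theorem~\ref{Thm:TV}). The latter result has no counterpart in \citet{DM}, even for $d = 2$.

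The main tool is a local factorization: away from an explicit exceptional set, the ratio of an MTP2 distribution to the product of its marginals is a product of $3(d-1)$ bounded monotone functions. The results are stated in Section~\ref{Sec:Multivariate}, and Section~\ref{Sec:Proofs} contains the proofs.

\section{Multivariate likelihood ratio order}
\label{Sec:Order}

The material of this section is essentially known, see \citet{KR}, \citet{MS} and \citet{CMS}. Vectors are compared coordinatewise, and $x < y$ means $x_i < y_i$ for all $i$. A \textsl{box} is a product $A = \prod_i A_i$ of nonempty intervals, which may be unbounded or single points. For instance, $(a,b] = \prod_i (a_i,b_i]$. For boxes we write $A \preceq B$ if $A \wedge B = A$ and $A \vee B = B$. This is a partial order. It says that both ends of $A_i$ lie weakly to the left of the corresponding ends of $B_i$, for every $i$.

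\begin{Lemma}
\label{Lem:Equiv}
For distributions $Q_1, Q_2$ on $\R^d$ consider the inequality
\begin{equation}
\label{eq:lr}
	Q_1(A) Q_2(B) \ \le \ Q_1(A \wedge B) Q_2(A \vee B) .
\end{equation}
These statements are equivalent:
\begin{description}
\item[(i)] \eqref{eq:lr} holds for all Borel sets $A,B$.
\item[(ii)] \eqref{eq:lr} holds for all boxes $A,B$.
\item[(iii)] For some dense set $D \subset \R$, \eqref{eq:lr} holds for all boxes of the form $(a,b]$ with $a,b \in D^d$.
\end{description}
\end{Lemma}

In (i), the sets $A \wedge B$ and $A \vee B$ are analytic and hence universally measurable.

\begin{Definition}
We write $Q_1 \lelr Q_2$ if the statements of Lemma~\ref{Lem:Equiv} hold. Thus $R$ is MTP2 if and only if $R \lelr R$.
\end{Definition}

For $d = 1$ this is the usual likelihood ratio order. For $d = 2$, MTP2 is the total positivity of distributions considered by \citet{DM}.

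\begin{Remark}[Weak convergence]
\label{Rem:Weak}
The relation $\lelr$, and with it the MTP2 property, passes to weak limits. In (iii), let $D$ consist of the numbers which are not atoms of any univariate marginal of the limits.
\end{Remark}

\begin{Remark}[Stochastic order]
\label{Rem:st}
If $Q_1 \lelr Q_2$, then $\int f \, \d Q_1 \le \int f \, \d Q_2$ for bounded isotonic Borel functions $f$. To see this, take $A = \{f > t\}$ and $B = \R^d$.
\end{Remark}

\begin{Remark}[Marginals and restrictions]
\label{Rem:Permanence}
By (i), all marginals of an MTP2 distribution $R$ are MTP2, and so is $R(\cdot \,|\, E)$ for any product $E$ of Borel sets with $R(E) > 0$. Products of univariate distributions are MTP2 by Lemma~\ref{Lem:Four} below.
\end{Remark}

\section{Multivariate distributions}
\label{Sec:Multivariate}

Let $X = (X_1,\ldots,X_d)$ have distribution $R$, where $d \ge 2$, and let $P_i$ and $F_i$ be the distribution and distribution function of $X_i$. For $I \subset [d] := \{1,\ldots,d\}$ put $R_I := \LL(X_I)$ and $P_I := \bigotimes_{i \in I} P_i$, and let $P := P_{[d]}$. The box
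\[
	\XX_I \ := \ \bigl\{ x \in \R^I : \Pr(X_i \le x_i) > 0 \text{ and } \Pr(X_i \ge x_i) > 0 \text{ for all } i \in I \bigr\}
\]
satisfies $R_I(\XX_I) = 1$. A \textsl{split} of an index set is an ordered partition $(I,J)$ into two nonempty sets.

\subsection{Ordered conditional distributions}
\label{Subsec:Kernels}

An \textsl{isotonic kernel} for a split $(I,J)$ of $[d]$ is a regular conditional distribution $K$ of $X_J$ given $X_I$ such that
\[
	K(x,\cdot) \ \lelr \ K(x',\cdot) \quad\text{for all } x,x' \in \XX_I \text{ with } x \le x' .
\]
The case $x = x'$ is included, so each $K(x,\cdot)$, $x \in \XX_I$, is MTP2. We write $Kf(x) := \int f(y) \, K(x,\d y)$, and $\FF$ denotes the set of continuous isotonic functions $f : \R^J \to [0,1]$.

\begin{Theorem}[Likelihood ratio order]
\label{Thm:Kernel}
For any distribution $R$ on $\R^d$, these statements are equivalent:
\begin{description}
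\item[(i)] $R$ is MTP2.
\item[(ii)] The split $(\{1\},\{2,\ldots,d\})$ admits an isotonic kernel.
\item[(iii)] Every split $(I,J)$ of $[d]$ admits an isotonic kernel.
\end{description}
If they hold, there are isotonic kernels $\Kw, \Ke$ for $(I,J)$ such that for $x \in \XX_I$ and $f \in \FF$,
\begin{equation}
\label{eq:KwKe}
\begin{split}
	\Kw f(x) \ &= \ \sup_{a < x} \, \Ex \bigl( f(X_J) \,\big|\, a < X_I \le x \bigr) , \\
	\Ke f(x) \ &= \ \inf_{b > x} \, \Ex \bigl( f(X_J) \,\big|\, x \le X_I < b \bigr) ,
\end{split}
\end{equation}
where only conditions of positive probability are admitted. Every isotonic kernel $K$ satisfies $\Kw(x,\cdot) \lelr K(x,\cdot) \lelr \Ke(x,\cdot)$ for all $x \in \XX_I$.
\end{Theorem}

\begin{Remark}
The formulae \eqref{eq:KwKe} are modelled on those of \citet{DM}. For $|I| \ge 2$ their validity depends on $R_I$, and not only on the ordering of the conditional distributions. Let $\LL(X_1,X_2)$ be the average of the uniform distributions on the unit square and on its antidiagonal, and let $X_3 := 1_{[X_1 + X_2 \ge 1]}$. There is an isotonic kernel for $X_3$ given $(X_1,X_2)$. Yet on the antidiagonal, the first formula yields the point mass at $0$, while $X_3 = 1$.
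\end{Remark}

\subsection{Totally positive densities}
\label{Subsec:Densities}

We call a measure $\mu$ on $\R$ \textsl{mixed} if $\mu(B) = \nu(B \setminus T) + \#(B \cap T)$ with a $\sigma$-finite measure $\nu$ and a Borel set $T$, which may be uncountable. For mixed measures $\mu_1,\ldots,\mu_d$ and a Borel function $f \ge 0$ let
\[
	\int f \, \d\bmu \ := \ \int \cdots \int f(x) \, \mu_d(\d x_d) \cdots \mu_1(\d x_1) .
\]
The order of integration matters. Whenever we use this symbol, it is part of the statement that all inner integrals are Borel functions of the remaining variables.

The sets $T$ which we need are determined by the bivariate marginals of $R$. Let
\[
	S_i \ := \ \bigl\{ s \in \R : P_i((a,s]) > 0 \text{ for all } a < s \bigr\} ,
	\qquad S \ := \ \prod_i S_i .
\]
The function $F_i$ is strictly increasing on $S_i$, and $P_i(S_i) = 1$ because $S_i$ contains $F_i^{-1}(u)$ for $0 < u < 1$. For $i \ne j$ define
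\begin{align*}
	\rho_{ij}(s,t) \ &:= \ \max \bigl\{ \Pr(X_i \le s, X_j \ge t), \, \Pr(X_i \ge s, X_j \le t) \bigr\} , \\
	\Gamma_{ij} \ &:= \ \bigl\{ (s,t) \in S_i \times S_j : \rho_{ij}(s,t) = 0 \bigr\} .
\end{align*}
A pair $(s,t) \in S_i \times S_j$ belongs to $\Gamma_{ij}$ if and only if
\begin{equation}
\label{eq:Gamma}
	P_i(\{s\}) = P_j(\{t\}) = 0
	\quad\text{and}\quad
	1_{[X_i \le s]} = 1_{[X_j \le t]} \ \text{ almost surely} .
\end{equation}
In that case $F_i(s) = F_j(t)$. Hence $\Gamma_{ij}$ is the graph of a strictly increasing bijection $\tau_{ij} : Z_{ij} \to Z_{ji}$, with inverse $\tau_{ji}$, between sets $Z_{ij} \subset S_i$ and $Z_{ji} \subset S_j$. These are Borel sets. (Here and below we use that an injective Borel image of a Borel set is a Borel set.) Finally put
\begin{align*}
	T_j \ &:= \ \bigcup_{i < j} Z_{ji} \qquad (\text{so } T_1 = \emptyset) , \\
	C \ &:= \ \bigl\{ x \in S : x_j = \tau_{ij}(x_i) \text{ whenever } i \ne j \text{ and } x_i \in Z_{ij} \bigr\} , \\
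	C_\Lambda \ &:= \ \bigl\{ x \in C : \{j : x_j \notin T_j\} = \Lambda \bigr\}
		\qquad (1 \in \Lambda \subset [d]) .
\end{align*}
The sets $C_\Lambda$ partition $C$. We write $\pi_\Lambda$ for the map $x \mapsto x_\Lambda$ on $C_\Lambda$.

\begin{Theorem}[Densities]
\label{Thm:Density}
A distribution $R$ on $\R^d$ is MTP2 if and only if there are mixed measures $\mu_1,\ldots,\mu_d$ and a Borel MTP2 function $h : \R^d \to [0,\infty)$ such that
\begin{equation}
\label{eq:Representation}
	R(A) \ = \ \int 1_A h \, \d\bmu \quad\text{for all Borel sets } A .
\end{equation}
In that case one can take $\mu_j(B) = P_j(B \setminus T_j) + \#(B \cap T_j)$ and a function $h$ for which the following holds:
\begin{description}
\item[(a)] $R(C) = 1$, and $h = 0$ outside $C$.
\item[(b)] If $x \in C_\Lambda$ and $j \notin \Lambda$, then $x_j = \tau_{ij}(x_i)$ for some $i \in \Lambda$ with $i < j$. The map $\pi_\Lambda$ is injective, and it carries the restriction of $R$ to $C_\Lambda$ into the measure on $\pi_\Lambda(C_\Lambda)$ with $P_\Lambda$-density $h \circ \pi_\Lambda^{-1}$.
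\end{description}
\end{Theorem}

\begin{Example}
\citet{DM} observed that $\sigma$-finite reference measures do not suffice. In their example, $X_1$ is uniform on $[0,1]$, $X_2 = X_1$ if $X_1$ falls into the middle third, and otherwise $X_2$ is uniform on the third containing $X_1$. Here $T_2 = [1/3,2/3] \cup \{1\}$. The function $h$ equals $3$ on $(0,1/3)^2 \cup (2/3,1)^2$, it equals $1$ at the points $(s,s)$ with $1/3 < s \le 2/3$, and it vanishes elsewhere. Now let $X_3$ be $X_1$ plus independent Gaussian noise. Then $(X_1,X_2,X_3)$ is MTP2, and its singular part lives on a surface rather than a curve.
\end{Example}

\begin{Corollary}
\label{Cor:AC}
For an MTP2 distribution $R$, these statements are equivalent:
\begin{description}
\item[(i)] $R \ll \nu_1 \otimes \cdots \otimes \nu_d$ for some $\sigma$-finite measures $\nu_i$.
\item[(ii)] $R_{\{i,j\}} \ll P_i \otimes P_j$ for all $i < j$.
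\item[(iii)] $P_i(Z_{ij}) = 0$ for all $i \ne j$.
\item[(iv)] $R$ has an MTP2 density with respect to $P$.
\end{description}
In that case $R$ has an MTP2 density with respect to every product measure as in (i). The four statements hold whenever the support of $R$ is a product set.
\end{Corollary}

Recall that an MTP2 density is finite and satisfies the lattice inequality without exceptional pairs of points.

\begin{Remark}[Densities of ordered pairs]
Let $Q_1 \lelr Q_2$ be MTP2 distributions on $\R^d$. By Theorem~\ref{Thm:Kernel}, $(\delta_1 \otimes Q_1 + \delta_2 \otimes Q_2)/2$ is MTP2. Theorem~\ref{Thm:Density} then provides densities $g_k = h(k,\cdot)$ of $Q_k$, with respect to common mixed measures, such that $g_1(x) g_2(y) \le g_1(x \wedge y) g_2(x \vee y)$ for all $x,y$. This is the classical definition of the order.
\end{Remark}

The functions $\rho_{ij}$ also control the size of $h$. For a nonempty set $N \subset [d]$ let
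\[
	M_N(x) \ := \ \min_{\mathcal{T}} \prod_{\{i,j\} \in \mathcal{T}} \rho_{ij}(x_i,x_j) ,
\]
where $\mathcal{T}$ runs through the edge sets of all trees with vertex set $N$. An empty product equals $1$.

\begin{Theorem}
\label{Thm:Bound}
Let $R$ be MTP2. For every box $A$ and every $x \in A$,
\[
	M_{[d]}(x) \, R(A) \ \le \ (d-1)! \, P(A) .
\]
The function $h$ constructed for Theorem~\ref{Thm:Density} satisfies $h(x) \le (|\Lambda| - 1)! / M_\Lambda(x) < \infty$ for $x \in C_\Lambda$.
\end{Theorem}

\begin{Remark}[Copulas]
Let all $P_i$ be uniform on $[0,1]$. Then $\rho_{ij}(s,t) \ge |s - t|$ on $[0,1]^2$. For points on a line, the path through consecutive points is a minimal spanning tree. Hence, off the hyperplanes $\{u_i = u_j\}$, every MTP2 copula has a Lebesgue density bounded by
\[
	(d-1)! \, \prod_{k=1}^{d-1} \bigl( u_{(k+1)} - u_{(k)} \bigr)^{-1} ,
\]
where $u_{(1)} < \cdots < u_{(d)}$ are the ordered coordinates of $u$. Up to the factor $(d-1)!$, which we do not claim to be optimal, this is sharp at every point. Indeed, let $0 < u_1 < \cdots < u_d < 1$ and let $\eta > 0$ be small. Cut $[0,1]$ into three intervals at $u_k - \eta$ and $u_{k+1} + \eta$, and draw $X_{k+1}$ uniformly from the interval containing $X_k$. With $X_1$ uniform, this Markov chain has uniform marginals and an MTP2 density which equals $\prod_k (u_{k+1} - u_k + 2\eta)^{-1}$ near $u$.
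\end{Remark}

\subsection{Weak and strong convergence}
\label{Subsec:Convergence}

In this subsection $(R_n)_n$ is a sequence of MTP2 distributions with weak limit $R$. By Remark~\ref{Rem:Weak}, $R$ is MTP2. Objects without an index $n$ belong to $R$.

\begin{Theorem}
\label{Thm:Weak}
Fix a split $(I,J)$ of $[d]$, and let $K_n$ be any isotonic kernel for $R_n$.
\begin{description}
\item[(a)] If $f \in \FF$ and $x < x'$ are interior points of $\XX_I$, then
\[
	\liminf_{n \to \infty} K_n f(x') \ \ge \ \Kw f(x) ,
	\qquad
	\limsup_{n \to \infty} K_n f(x) \ \le \ \Ke f(x') .
\]
\item[(b)] Let $F_i$ be continuous for all $i \in I$. Then $R_I$-almost every $x$ has the property that $K_n(x_n,\cdot) \to \Kw(x,\cdot)$ weakly for all sequences $x_n \to x$.
\end{description}
\end{Theorem}

\begin{Corollary}
\label{Cor:CI}
Let $I, J_1, J_2$ be disjoint and nonempty, and let $F_i$ be continuous for all $i \in I$. If $X_{J_1}$ and $X_{J_2}$ are conditionally independent given $X_I$ under each $R_n$, then the same holds under $R$.
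\end{Corollary}

For general distributions, conditional independence survives convergence in total variation but not weak convergence, see \citet{Lauritzen}. In Corollary~\ref{Cor:CI}, $R_I$ may be singular. Continuity cannot be dropped, as the vectors $(\xi,\xi,\xi/n)$ with a nondegenerate Bernoulli variable $\xi$ show.

Now let $\dTV(R,R') := \sup_A |R(A) - R'(A)|$. Since $R(C) = 1$, we have $\dTV(R_n,R) \ge R_n(\R^d \setminus C)$. Apart from the univariate marginals, this is the only obstruction to convergence in total variation.

\begin{Theorem}[Total variation]
\label{Thm:TV}
If the univariate marginals of $R_n$ converge in total variation, then
\[
	\dTV(R_n,R) \ = \ R_n(\R^d \setminus C) + o(1) .
\]
\end{Theorem}

\begin{Corollary}
\label{Cor:TV}
The sequence $(R_n)_n$ converges in total variation if and only if all its bivariate marginals do. If $R \ll P$, it suffices that the univariate marginals do.
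\end{Corollary}

In particular, MTP2 copulas which converge weakly to an absolutely continuous copula converge in total variation. No smoothness or boundedness of densities is required.

\section{Proofs}
\label{Sec:Proofs}

\subsection{Four functions}

The next lemma is the inequality of \citet{AD}, in the integral form of \citet{KR}. We repeat the classical argument because mixed measures need not be $\sigma$-finite. As usual, $0 \cdot \infty := 0$.

\begin{Lemma}
\label{Lem:Four}
Let $\mu_1,\ldots,\mu_d$ be mixed measures, and let $f_1,\ldots,f_4 : \R^d \to [0,\infty]$ be such that the integrals $\int f_k \, \d\bmu$ are defined. If $f_1(x) f_2(y) \le f_3(x \wedge y) f_4(x \vee y)$ for all $x,y$, then
\[
	\int f_1 \, \d\bmu \int f_2 \, \d\bmu \ \le \ \int f_3 \, \d\bmu \int f_4 \, \d\bmu .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Four}]
Let $d = 1$. A sum of nonnegative terms is the supremum of its finite subsums. So there is a countable subset of $T$ over which $f_1$ and $f_2$ have the same sums as over $T$. Removing the rest of $T$ from the domain of integration preserves the left-hand side and does not increase the right-hand side. We may thus assume that $\mu_1$ is $\sigma$-finite.

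For $s < t$ put $p := f_1(s) f_2(t)$, $q := f_1(t) f_2(s)$, $u := f_3(s) f_4(t)$ and $v := f_3(t) f_4(s)$. Then $p,q \le u$ and $pq \le uv$. This implies $p + q \le u + v$, trivially if $u \in \{0,\infty\}$, and otherwise because $(u-p)(u-q) \ge 0$. Together with $f_1 f_2 \le f_3 f_4$ and Tonelli's theorem, this proves the case $d = 1$. That case shows that the hypothesis is preserved when the last variable is integrated out, and induction completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Order}}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Equiv}]
Only the implication from (iii) to (i) needs an argument, and by inner regularity we may take $A,B$ compact. Cut $\R$ into consecutive half-open intervals of length at most $\eta$ with endpoints in $D$. This partitions $\R^d$ into boxes $H_k$, $k \in \mathbb{Z}^d$, with $H_k \wedge H_l = H_{k \wedge l}$ and $H_k \vee H_l = H_{k \vee l}$. Let $f_1(k) := Q_1(H_k)$ if $H_k$ meets $A$, and $f_1 := 0$ elsewhere. Define $f_2,f_3,f_4$ in the same way from $(Q_2,B)$, $(Q_1,A \wedge B)$ and $(Q_2,A \vee B)$. Lemma~\ref{Lem:Four} with counting measures gives \eqref{eq:lr} with $A \wedge B$ and $A \vee B$ replaced by their closed $\eta$-neighbourhoods in the maximum norm. Both sets are compact, so we may let $\eta \to 0$.
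\end{proof}

\subsection{Proofs for Section~\ref{Subsec:Kernels}}

Let $R$ be MTP2, and let $(I,J)$ be a split of some $N \subset [d]$. Applying the lattice inequality for $R_N$ to products of boxes shows that
\begin{equation}
\label{eq:Cond}
	\LL(X_J \,|\, X_I \in A) \ \lelr \ \LL(X_J \,|\, X_I \in A')
\end{equation}
for boxes $A \preceq A'$ of positive $R_I$-measure. It also shows that for all boxes $A \preceq A'$ in $\R^I$ and $B \preceq B'$ in $\R^J$,
\begin{equation}
\label{eq:Cross}
	R_N(A \times B') \, R_N(A' \times B) \ \le \ R_N(A \times B) \, R_N(A' \times B') .
\end{equation}

The following notation treats atoms as isolated points. Let $e_i(x) := 0$ if $P_i(\{x_i\}) > 0$ and $e_i(x) := 1$ otherwise, and put
\[
	O_\delta(x) \ := \ [x - \delta e(x), \, x + \delta e(x)] .
\]
Let $t_1,t_2,\ldots$ enumerate the rationals and the atoms of all $P_i$. Partition $\R$ into the points $t_1,\ldots,t_n$ and the remaining open intervals, and let $H_n(x)$ be the cell containing $x$ in the product partition of $\R^d$. These partitions are nested and generate the Borel sets. For any $\delta > 0$ we have $H_n(x) \subset O_\delta(x)$ eventually. The same notation is used for marginals of $R$, and the lemmas below include the case $d = 1$.

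\begin{Lemma}
\label{Lem:Continuity}
Let $R$ be MTP2 and $\phi : \R^d \to [0,1]$ isotonic. Then for $R$-almost all $x$,
\[
	\phi(x + \delta e(x)) - \phi(x - \delta e(x)) \ \to \ 0 \quad\text{as } \delta \downarrow 0 .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Continuity}]
The space $\R^d$ is a countable union of sets $\prod_i E_i$, where $E_i$ is either a single atom of $P_i$ or the set of all non-atoms. We condition on one such set and freeze the atomic coordinates. If none is left, there is nothing to prove. So by Remark~\ref{Rem:Permanence} we may assume that all $F_i$ are continuous and $e \equiv (1,\ldots,1)$.

\textbf{Step 1.} We show that an independent copy $X'$ of $X$ satisfies
\begin{equation}
\label{eq:Comparable}
	\Pr(X < X') \ \ge \ 2^{-d} .
\end{equation}
Fix $I \subset [d]$. Consider all pairs $(A,B)$ of half-open dyadic cubes of generation $n$ such that $A_i$ lies strictly left of $B_i$ for $i \in I$ and strictly right of $B_i$ for $i \notin I$. On these pairs the map $(A,B) \mapsto (A \wedge B, A \vee B)$ is injective, and $A \wedge B < A \vee B$ elementwise. Hence the sum of $R(A) R(B)$ over these pairs is at most $\Pr(X < X')$. Summing over $I$, we see that $2^d \Pr(X < X')$ bounds the probability that $X_i$ and $X_i'$ lie in different dyadic intervals for all $i$. This probability tends to $1$ as $n \to \infty$.

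\textbf{Step 2.} If the assertion fails at $x$, then $x$ lies in the boundary $\Delta$ of $\{\phi > r\}$ for some rational $r$. The closed set $\Delta$ contains no points $y < y'$, since their midpoint would satisfy both $\phi > r$ and $\phi \le r$. So \eqref{eq:Comparable} gives $R(\Delta) \le \theta := (1 - 2^{-d})^{1/2}$. The same bound applies to $R(\cdot \,|\, A)$ for any dyadic cube $A$ of positive measure. Thus $R(\Delta) \le \theta R(\Delta_n)$, where $\Delta_n$ is the union of the cubes of generation $n$ which meet $\Delta$. Since $\Delta_n \downarrow \Delta$ and $\theta < 1$, we get $R(\Delta) = 0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Kernel}]
Clearly (iii) implies (ii). Assume (ii), with $J = \{2,\ldots,d\}$. For a box $A$ let $f_A(s) := 1_{A_1}(s) K(s,A_J)$ on $\XX_{\{1\}}$, and $f_A := 0$ elsewhere. Isotonicity of $K$ gives $f_A(s) f_B(t) \le f_{A \wedge B}(s \wedge t) f_{A \vee B}(s \vee t)$, both for $s \le t$ and for $s > t$. As $\int f_A \, \d P_1 = R(A)$, Lemma~\ref{Lem:Four} yields (i).

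Now assume (i) and fix a split $(I,J)$. For $x \in \R^I$ let $\cA(x) := \{a < x : R_I((a,x]) > 0\}$. For $f \in \FF$ and boxes $A$ with $R_I(A) > 0$ put
\[
	m_f(A) := \Ex \bigl( f(X_J) \,\big|\, X_I \in A \bigr) ,
	\qquad
	k_f(x) := \sup_{a \in \cA(x)} m_f((a,x]) ,
\]
with $\sup \emptyset := 0$. By \eqref{eq:Cond} and Remark~\ref{Rem:st}, $m_f$ is isotonic with respect to $\preceq$. Hence $k_f$ is isotonic on $\R^I$. Every point of $\cA(x)$ lies below a rational point of $\cA(x)$. So the supremum may be restricted to rational $a$, and $k_f$ is a Borel function. Note that $\FF$ is closed under products and generates the Borel sets, so it determines distributions.

\textbf{Step 1: Construction.} Let $x \in \XX_I$. Repeated use of the lattice inequality for half-spaces and orthants gives $\Pr(X_I \le x) \ge \prod_{i \in I} \Pr(X_i \le x_i) > 0$, and similarly $\Pr(X_I \ge x) > 0$. Thus $\cA(x) \ne \emptyset$. This set is closed under $\vee$, because $R_I$ is MTP2 and $(a,x] \vee (a',x] = (a \vee a',x]$. Successive maxima of its rational points therefore form an increasing sequence $(a_n)_n$ in $\cA(x)$ which eventually dominates each element of $\cA(x)$. Call such a sequence cofinal.

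For any cofinal sequence, the distributions $Q_n := \LL(X_J \,|\, a_n < X_I \le x)$ satisfy
\[
	Q_1 \ \lelr \ Q_n \ \lelr \ \LL(X_J \,|\, X_I \ge x)
\]
by \eqref{eq:Cond}, so they are tight. Also $\int f \, \d Q_n \uparrow k_f(x)$ for $f \in \FF$. Hence $Q_n$ converges weakly to a distribution $\Kw(x,\cdot)$ with $\Kw f(x) = k_f(x)$. Outside $\XX_I$ put $\Kw(x,\cdot) := R_J$. By the monotone class theorem, $\Kw$ is a stochastic kernel.

\textbf{Step 2: Order.} Let $x \le x'$ in $\XX_I$, with cofinal sequences $(a_n)_n$ and $(a_n')_n$. Since $\cA(x) \subset \cA(x')$, the sequence $(a_n \vee a_n')_n$ is cofinal in $\cA(x')$, and $(a_n,x] \preceq (a_n \vee a_n',x']$. Now \eqref{eq:Cond} and Remark~\ref{Rem:Weak} give $\Kw(x,\cdot) \lelr \Kw(x',\cdot)$.

\textbf{Step 3: Identification.} First, a bounded box $H \subset (-\infty,x']$ of positive measure satisfies $m_f(H) \le k_f(x')$. Indeed, extend each side $H_i$ to the right up to and including $x_i'$. The resulting box $H' \succeq H$ is the intersection of a decreasing sequence of boxes $(a,x']$, so $m_f(H) \le m_f(H') \le k_f(x')$.

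For $R_I$-almost all $x$, the cells $H_n(x)$ have positive measure, and the martingale $m_f(H_n(x))$ converges to $\Ex(f(X_J) \,|\, X_I = x)$. For $a \in \cA(x)$ and $\delta > 0$, eventually $(a,x] \preceq H_n(x)$ and $H_n(x) \subset O_\delta(x)$. Therefore
\[
	k_f(x) \ \le \ \Ex \bigl( f(X_J) \,\big|\, X_I = x \bigr) \ \le \ k_f(x + \delta e(x)) .
\]
By Lemma~\ref{Lem:Continuity} for $R_I$, the right-hand side tends to $k_f(x)$ almost surely as $\delta \downarrow 0$. Another monotone class argument shows that $\Kw$ is a regular conditional distribution. This proves (iii).

\textbf{Step 4: Extremality.} Let $K$ be an isotonic kernel and $x \in \XX_I$. Inequality \eqref{eq:lr} is linear in its first measure. Averaging $K(y,\cdot) \lelr K(x,\cdot)$ over $y \in (a_n,x] \cap \XX_I$ thus gives $Q_n \lelr K(x,\cdot)$, and $\Kw(x,\cdot) \lelr K(x,\cdot)$ follows in the limit. The statements about $\Ke$ are those about $\Kw$ for the MTP2 vector $-X$.
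\end{proof}

\subsection{Proofs for Section~\ref{Subsec:Densities}}

In the next three lemmas $R$ is MTP2. We first study $R$ on
\[
	W \ := \ \bigl\{ x \in S : \rho_{ij}(x_i,x_j) > 0 \text{ for all } i \ne j \bigr\} .
\]
The corresponding set for a marginal $R_\Lambda$ is denoted by $W_\Lambda$. For a compact box $V = [v,w]$ let
\[
	\kappa(V) \ := \ \min_{N \subset [d], \, |N| \ge 2} \ \max_{(I,J) \text{ split of } N} \Pr(X_I \ge w_I, \, X_J \le v_J) ,
\]
with $\kappa(V) := 1$ if $d = 1$. We call $V$ \textsl{regular} if $\kappa(V) > 0$, and we say that $V$ \textsl{surrounds} $x$ if $O_\delta(x) \subset V$ for some $\delta > 0$.

A function $\phi$ of boxes is called \textsl{monotone} if there is a set $I \subset [d]$ such that $\phi(A) \le \phi(B)$ whenever $A_i \preceq B_i$ for $i \in I$ and $B_i \preceq A_i$ for $i \notin I$. A monotone $[0,1]$-valued function on some family of boxes extends to a monotone $[0,1]$-valued function on all boxes: assign to $B$ the supremum of $\phi(A)$ over the members $A$ of the family which precede $B$ in this sense, with $\sup \emptyset := 0$.

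\begin{Lemma}[Local factorization]
\label{Lem:Factor}
\textbf{(a)} There is a countable family $\mathcal{V}$ of regular boxes such that each point of $W$ is surrounded by one of them.

\noindent
\textbf{(b)} For every regular box $V$ there are a constant $0 < c \le \kappa(V)^{1-d}$ and monotone $[0,1]$-valued functions $\phi_1,\ldots,\phi_{3(d-1)}$, defined on all boxes, such that
\begin{equation}
\label{eq:Factor}
	R(A) \ = \ c \, P(A) \prod_{m=1}^{3(d-1)} \phi_m(A) \quad\text{for all boxes } A \subset V .
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Factor}]
(a) Let $x \in W$ and $|N| \ge 2$. For two indices $i,j \in N$ we have $\rho_{ij}(x_i,x_j) > 0$, so some split of $N$ satisfies $\Pr(X_I \ge x_I, X_J \le x_J) > 0$. Put $v_i = w_i = x_i$ if $e_i(x) = 0$, and otherwise choose rationals $v_i < x_i < w_i$. Replacing $x_I, x_J$ by $w_I, v_J$ lowers the last probability by at most $\sum_i e_i(x) P_i([v_i,w_i])$, which can be made arbitrarily small. So $[v,w]$ is regular for a suitable choice. There are only countably many boxes of this form.

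(b) We prove by induction on $|N|$ that $R_N(A_N)$ equals $P_N(A_N)$ times $3(|N|-1)$ monotone factors times a constant at most $\kappa(V)^{1-|N|}$. This is trivial for $|N| = 1$. Otherwise choose a split $(I,J)$ of $N$ such that the orthants $U := [w_I,\infty)$ and $L := (-\infty,v_J]$ satisfy $r := R_N(U \times L) \ge \kappa(V)$. For boxes $A \subset V$ define
\begin{gather*}
	\alpha(A) := \frac{R_N(A_I \times L)}{R_I(A_I)} , \qquad
	\beta(A) := \frac{R_N(U \times A_J)}{R_J(A_J)} , \\
	\gamma(A) := \frac{R_N(A_I \times A_J) \, R_N(U \times L)}{R_N(A_I \times L) \, R_N(U \times A_J)} ,
\end{gather*}
each where its denominator is positive. We apply \eqref{eq:Cross} several times. As $L \preceq \R^J$, $\alpha$ is antitonic in $A_I$. As $\R^I \preceq U$, $\beta$ is isotonic in $A_J$. As $L \preceq A_J$ and $A_I \preceq U$, the function $\gamma$ is isotonic in $A_I$, antitonic in $A_J$, and at most $1$. The domain of $\gamma$ is given by separate conditions on $A_I$ and $A_J$, so $\gamma$ is monotone on it. Extend $\alpha,\beta,\gamma$ to all boxes. Then
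\[
	R_N(A_N) \ = \ r^{-1} R_I(A_I) \, R_J(A_J) \, \alpha(A) \beta(A) \gamma(A)
	\quad\text{for all boxes } A \subset V .
\]
This is clear if all denominators are positive. If $R_I(A_I) R_J(A_J) = 0$, both sides vanish. In the remaining case $\alpha(A) \beta(A) = 0$, and $R_N(A_N) \, r = 0$ by \eqref{eq:Cross}. Now insert the factorizations of $R_I$ and $R_J$.
\end{proof}

We need a way of differentiating $R$ which converges at \emph{every} point of $W$. For $\eps \in (0,\infty)^d$ let $B_\eps(x)$ be the box whose $i$-th side is $\{x_i\}$ if $e_i(x) = 0$, and $(x_i - \eps_i, x_i]$ otherwise. A statement holds \textsl{for lexicographically small $\eps$} if
\[
	\exists \delta_d > 0 \ \ \forall \eps_d < \delta_d \ \
	\exists \delta_{d-1} > 0 \ \ \forall \eps_{d-1} < \delta_{d-1} \ \cdots \
	\exists \delta_1 > 0 \ \ \forall \eps_1 < \delta_1
\]
it holds for $\eps$. This defines a proper filter, and $\Lim$ denotes the limit along it. If the iterated limit $\lim_{\eps_d \downarrow 0} \cdots \lim_{\eps_1 \downarrow 0}$ of a bounded function exists, then $\Lim$ exists and has the same value.

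\begin{Lemma}
\label{Lem:Local}
For every $x \in W$, the limit $g(x) := \Lim R(B_\eps(x)) / P(B_\eps(x))$ exists in $[0,\infty)$. The function $g$ is Borel, and $R(A) = \int_A g \, \d P$ for all Borel sets $A \subset W$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Local}]
The denominators are positive since $x \in S$. Let $V \in \mathcal{V}$ surround $x$. For small $\eps$ the ratio equals $c \prod_m \phi_m(B_\eps(x))$. Each factor is bounded and monotone in each $\eps_i$, in a direction which does not depend on the other arguments. Hence its iterated limit exists, and so does $g(x)$. Being equal to the iterated upper limit of the ratios along $\eps_i = 1/n_i$, the function $g$ is Borel.

Fix $V \in \mathcal{V}$. By \eqref{eq:Factor}, $R \le cP$ on the boxes in $V$, and hence on its Borel subsets. Let $g_V$ be a $P$-density of $R$ on $V$. The measure $P$ remains MTP2 when some coordinates are reflected. So Lemma~\ref{Lem:Continuity} applies to $P$ and to each function $y \mapsto \phi_m(\{y\})$. For boxes $A \subset O_\delta(x)$, both $\phi_m(A)$ and $\phi_m(\{x\})$ lie between the values of this function at two opposite corners of $O_\delta(x)$. Consequently, for $P$-almost all $x \in W$ surrounded by $V$,
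\[
	g(x) \ = \ c \prod_m \phi_m(\{x\}) \ = \ \lim_{n \to \infty} \frac{R(H_n(x))}{P(H_n(x))} \ = \ g_V(x) ,
\]
the last step by martingale convergence. Since $\mathcal{V}$ is countable, this proves the lemma.
\end{proof}

The next lemma reduces the rest of $\R^d$ to the sets $W_\Lambda$.

\begin{Lemma}
\label{Lem:Ties}
\textbf{(a)} $R(C) = 1$.

\noindent
\textbf{(b)} Let $x \in C_\Lambda$. Then $x_\Lambda \in W_\Lambda$, and for each $j \notin \Lambda$ there is an $i \in \Lambda$ with $i < j$ and $(x_i,x_j) \in \Gamma_{ij}$.

\noindent
\textbf{(c)} If $x \in C_\Lambda$, $y \in C$ and $y_\Lambda = x_\Lambda$, then $y = x$. Hence $\pi_\Lambda$ is injective, and $R(A) = R_\Lambda(\pi_\Lambda(A))$ for Borel sets $A \subset C_\Lambda$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Ties}]
(a) Fix $i \ne j$ and a countable dense subset $D$ of $Z_{ij}$. All but countably many points of $Z_{ij}$ are accumulation points of $D$ from both sides, and $Z_{ij}$ contains no atom of $P_i$. So almost surely $X \in S$, $X_i$ avoids the exceptional points, and $1_{[X_i \le s]} = 1_{[X_j \le \tau_{ij}(s)]}$ for all $s \in D$. Suppose that in addition $X_i \in Z_{ij}$. For $s,s' \in D$ with $s < X_i < s'$ we get $\tau_{ij}(s) < X_j \le \tau_{ij}(s')$, and thus $F_i(s) \le F_j(X_j) \le F_i(s')$. Letting $s,s' \to X_i$ gives $F_j(X_j) = F_i(X_i) = F_j(\tau_{ij}(X_i))$. As $F_j$ is injective on $S_j$, $X_j = \tau_{ij}(X_i)$.

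(b) If $i < j$ and $\rho_{ij}(x_i,x_j) = 0$, then $x_j \in T_j$, so $j \notin \Lambda$. Hence $x_\Lambda \in W_\Lambda$. For $j \notin \Lambda$ let $i < j$ be minimal with $x_j \in Z_{ji}$. Since $x \in C$, we have $(x_i,x_j) \in \Gamma_{ij}$. If $x_i \in Z_{ik}$ for some $k < i$, then \eqref{eq:Gamma} gives $x_j \in Z_{jk}$, contrary to minimality. So $i \in \Lambda$.

(c) For $j \notin \Lambda$ and $i$ as in (b), $y_i = x_i \in Z_{ij}$, and so $y_j = \tau_{ij}(x_i) = x_j$. The last claim now follows from (a).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Density}]
Suppose that \eqref{eq:Representation} holds with an MTP2 function $h$. For boxes $A,B$, apply Lemma~\ref{Lem:Four} to $1_A h$, $1_B h$, $1_{A \wedge B} h$ and $1_{A \vee B} h$. This shows that $R$ is MTP2. For the converse, let $R$ be MTP2.

\textbf{Step 1: Definition of $h$.} Remove from $S_i$ every point which, for some $j$, lies in $Z_{ij}$ but is not an accumulation point of $Z_{ij}$ from the left. These are countably many non-atoms, so the remaining set $G_i$ has $P_i(G_i) = 1$. Let $G := \prod_i G_i$. If $s \in G_i \cap Z_{ij}$, $t = \tau_{ij}(s)$ and $\eta > 0$, then for all sufficiently small $\eps_i$,
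\begin{equation}
\label{eq:Inclusion}
	X_i \in (s - \eps_i, s] \quad\text{implies}\quad X_j \in (t - \eta, t] \quad\text{almost surely} .
\end{equation}
Indeed, $F_j(t - \eta) < F_j(t) = F_i(s-)$, so there is an $s' < s$ in $Z_{ij}$ with $F_i(s') > F_j(t - \eta)$. Then $\tau_{ij}(s') > t - \eta$, and by \eqref{eq:Gamma} the events $\{s' < X_i \le s\}$ and $\{\tau_{ij}(s') < X_j \le t\}$ agree almost surely.

Put $h := 0$ outside $G$, and for $x \in G$ let
\[
	h(x) := \Lim h_\eps(x) ,
	\qquad
	h_\eps(x) := \frac{R(B_\eps(x))}{\prod_{i \,:\, x_i \notin T_i} P_i(B_\eps(x)_i)} .
\]

\textbf{Step 2: The limit exists and is finite.} Let $x \in G \setminus C$. Then $x_i \in Z_{ij}$ and $x_j \ne t := \tau_{ij}(x_i)$ for some $i \ne j$. By \eqref{eq:Inclusion} with $\eta = |x_j - t|/2$, we have $R(B_\eps(x)) = 0$ for small $\eps$. So $h(x) = 0$, and together with Lemma~\ref{Lem:Ties}(a) this proves (a).

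Let $x \in G \cap C_\Lambda$. For $j \notin \Lambda$ take $i \in \Lambda$, $i < j$, from Lemma~\ref{Lem:Ties}(b). By \eqref{eq:Inclusion}, the condition on $X_j$ in the event $\{X \in B_\eps(x)\}$ is redundant once $\eps_i$ is small enough, given $\eps_j$. Because $i < j$, this is the case for lexicographically small $\eps$. For such $\eps$ we thus have $R(B_\eps(x)) = R_\Lambda(B_\eps(x)_\Lambda)$. Since $x_\Lambda \in W_\Lambda$, it follows that
\begin{equation}
\label{eq:hg}
	h(x) \ = \ g_\Lambda(x_\Lambda) \ < \ \infty \quad\text{for } x \in G \cap C_\Lambda ,
\end{equation}
where $g_\Lambda$ is the function of Lemma~\ref{Lem:Local} for $R_\Lambda$. In particular, $h$ is Borel. As $P_i(G_i) = 1$, the set $\pi_\Lambda(C_\Lambda \setminus G)$ is $P_\Lambda$-null: if $x_j \notin G_j$ with $j \notin \Lambda$, then the coordinate $x_i = \tau_{ji}(x_j)$ from Lemma~\ref{Lem:Ties}(b) lies in a countable set of non-atoms. So Lemmas~\ref{Lem:Local} and \ref{Lem:Ties} yield
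\begin{equation}
\label{eq:Stratum}
	R(A) \ = \ R_\Lambda(\pi_\Lambda(A)) \ = \ \int_{\pi_\Lambda(A)} h \circ \pi_\Lambda^{-1} \, \d P_\Lambda
\end{equation}
for Borel sets $A \subset C_\Lambda$. This proves (b).

\textbf{Step 3: The lattice inequality.} It suffices to consider $x,y \in G$, and then $x \wedge y$ and $x \vee y$ lie in $G$ too. For small $\eps$, the $i$-th sides of $B_\eps(x)$ and $B_\eps(y)$ are equal if $x_i = y_i$ and disjoint otherwise. Hence
\[
	B_\eps(x) \wedge B_\eps(y) = B_\eps(x \wedge y) , \qquad B_\eps(x) \vee B_\eps(y) = B_\eps(x \vee y) .
\]
The denominator of $h_\eps(x)$ is a product of positive functions of the single coordinates $x_i$. So the product of the denominators at $x$ and $y$ equals that at $x \wedge y$ and $x \vee y$. It follows that $h_\eps(x) h_\eps(y) \le h_\eps(x \wedge y) h_\eps(x \vee y)$. All four terms have finite limits along the same filter, so $h$ is MTP2.

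\textbf{Step 4: The iterated integral.} Both sides of \eqref{eq:Representation} are additive in $A$ and vanish if $A \cap C = \emptyset$. By Lemma~\ref{Lem:Ties}(b) and a finite decomposition, we may assume that $A \subset C_\Lambda$ and that for each $j \notin \Lambda$ there is one index $i = i(j) < j$ in $\Lambda$ with $(x_i,x_j) \in \Gamma_{ij}$ for all $x \in A$. Integrate $1_A h$ over $x_d, x_{d-1}, \ldots, x_1$ in turn.

If $j \in \Lambda$, the current integrand vanishes for $x_j \in T_j$, so $\mu_j$ acts as $P_j$. If $j \notin \Lambda$, it vanishes unless $x_i \in Z_{ij}$ and $x_j = \tau_{ij}(x_i)$, where $i = i(j)$. This point lies in $T_j$ and has $\mu_j$-mass one, so integration amounts to substituting $\tau_{ij}(x_i)$ for $x_j$. Both operations preserve Borel measurability, and the final result is the right-hand side of \eqref{eq:Stratum}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{Cor:AC}]
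Clearly (iv) implies (i) and (ii). Either of the latter gives $R_{\{i,j\}} \ll \nu_i \otimes \nu_j$ with $\sigma$-finite factors. Only countably many points of the graph $\Gamma_{ij}$ have an atom of $\nu_j$ as second coordinate, and they are $R_{\{i,j\}}$-null by \eqref{eq:Gamma}. The rest of $\Gamma_{ij}$ is $\nu_i \otimes \nu_j$-null by Fubini's theorem. Since $R(C) = 1$, we get $P_i(Z_{ij}) = R_{\{i,j\}}(\Gamma_{ij}) = 0$, which is (iii).

Under (iii), the product set $E := \prod_j (\R \setminus T_j)$ has $R(E) = 1$, and $1_E h$ is an MTP2 density with respect to $P$. This is (iv). In the situation of (i) we have $P_i \ll \nu_i$, and multiplication by finite versions of $(\d P_i/\d\nu_i)(x_i)$ preserves the MTP2 property.

Finally, let the support of $R$ be a product set, and let $(s,t) \in \Gamma_{ij}$. Then $\Pr(X_i < s) = F_i(s) > 0$. If $F_i(s) = F_j(t) < 1$, the open null set $\{x : x_i < s, x_j > t\}$ would meet the support. Hence $F_i(s) = 1$. So $Z_{ij}$ contains at most one point, which is not an atom, and (iii) holds.
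\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Bound}]
We use induction on $d$, starting from the trivial case $d = 1$. We may assume that $M_{[d]}(x) > 0$. Then $\rho := \rho_{12}(x_1,x_2) > 0$, and after relabelling, $\rho = \Pr(X_1 \ge x_1, X_2 \le x_2)$. This event is the union of the events $\{X_I \ge x_I, X_J \le x_J\}$ over the splits of $[d]$ with $1 \in I$ and $2 \in J$. As $x \in A$, we have $A_I \preceq [x_I,\infty)$ and $(-\infty,x_J] \preceq A_J$. So \eqref{eq:Cross} gives
\[
	R(A) \Pr(X_I \ge x_I, X_J \le x_J) \ \le \ R_I(A_I) R_J(A_J) .
\]
Joining trees on $I$ and $J$ by the edge $\{1,2\}$ shows that $M_{[d]}(x) \le \rho M_I(x) M_J(x)$. Summing over the splits and using the induction hypothesis, we find
\begin{align*}
	M_{[d]}(x) R(A) \
	&\le \ \sum_{(I,J)} M_I(x) R_I(A_I) \, M_J(x) R_J(A_J) \\
	&\le \ P(A) \sum_{k=1}^{d-1} \binom{d-2}{k-1} (k-1)! \, (d-k-1)!
	\ = \ (d-1)! \, P(A) .
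\end{align*}
Applied to $R_\Lambda$ and the boxes $B_\eps(x)_\Lambda$, this bounds $g_\Lambda$, and hence $h$ by \eqref{eq:hg}. Note that $M_\Lambda > 0$ on $C_\Lambda$ by Lemma~\ref{Lem:Ties}(b).
\end{proof}

\subsection{Proofs for Section~\ref{Subsec:Convergence}}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:Weak}]
Part (a) follows the bivariate argument of \citet{DM}. By the portmanteau theorem, any compact subset of the interior of $\XX_I$ is eventually contained in the corresponding box for $R_n$. Let $a \in \cA(x)$. Choose $a' \ge a$ and $b \in [x,x']$ whose coordinates are not atoms of the respective $P_i$, such that $A := (a',b]$ has $R_I(A) > 0$. For large $n$, isotonicity of $K_n$ shows that $K_n f(x')$ is at least the conditional mean of $f(X_J)$ given $X_I \in A$ under $R_n$. This mean converges to $m_f(A)$. Letting $a' \downarrow a$ and $b \downarrow x$ gives $\liminf_n K_n f(x') \ge m_f((a,x])$. Now take the supremum over $a$. The second inequality follows by reflection.

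(b) Let $\FF_0 \subset \FF$ consist of the functions $y \mapsto \prod_{j \in J} \min\{1, k (y_j - r_j)^+\}$ with $k \in \mathbb{N}$ and rational $r$. Convergence of their integrals to those of a given distribution implies convergence of the survival functions at continuity points, and hence weak convergence. Write $\mathbf{1} := (1,\ldots,1)$. Since $\FF_0$ is countable, Theorem~\ref{Thm:Kernel} and Lemma~\ref{Lem:Continuity} show that $R_I$-almost every $x$ is interior to $\XX_I$ and satisfies
\[
	\lim_{\delta \downarrow 0} \Kw f(x - \delta \mathbf{1})
	\ = \ \Kw f(x) \ = \ \Ke f(x)
	\ = \ \lim_{\delta \downarrow 0} \Ke f(x + \delta \mathbf{1})
	\quad\text{for all } f \in \FF_0 .
\]
For such $x$, $x_n \to x$ and small $\delta > 0$, part (a) yields
\[
	\liminf_n K_n f(x_n) \ \ge \ \liminf_n K_n f(x - \delta \mathbf{1}) \ \ge \ \Kw f(x - 2\delta \mathbf{1}) ,
\]
and likewise $\limsup_n K_n f(x_n) \le \Ke f(x + 2\delta \mathbf{1})$. Let $\delta \downarrow 0$.
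\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{Cor:CI}]
Passing to marginals, we may assume that $(I, J_1 \cup J_2)$ is a split of $[d]$. For all $x$ in a set $E_n$ of full measure under the $I$-marginal of $R_n$, $K_n(x,\cdot)$ is the product of its marginals on $\R^{J_1}$ and $\R^{J_2}$. By the portmanteau theorem, every $x$ in the support of $R_I$ is a limit of points $x_n \in E_n$. Weak limits of product measures are product measures. So by Theorem~\ref{Thm:Weak}(b), $\Kw(x,\cdot)$ is such a product for $R_I$-almost all $x$.
\end{proof}

For Theorem~\ref{Thm:TV} we approximate $R$ by measures with piecewise constant $P$-density.

\begin{Lemma}
\label{Lem:Histogram}
Let $R$ be MTP2 and $V$ regular. Partition each side $V_i$ into finitely many intervals, each of which is a single point or has $P_i$-measure at most $\eta$. Let $\HH$ be the product partition of $V$, and $R^\HH := \sum_{H \in \HH : P(H) > 0} R(H) P(\cdot \,|\, H)$. Then
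\[
	|R - R^\HH|(V) \ \le \ 3 d^2 \kappa(V)^{1-d} \eta .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{Lem:Histogram}]
Let $\HH'$ be a finite product partition into boxes which refines $\HH$. For $y \in H' \in \HH'$ put $\psi_m(y) := \phi_m(H')$, and let $f := c \prod_m \psi_m$. By \eqref{eq:Factor}, $R(H') = \int_{H'} f \, \d P$. Draw $Y$ from $P$, and if $Y \in H \in \HH$, draw $Y'$ from $P(\cdot \,|\, H)$. By Jensen's inequality,
\begin{align*}
	\sum_{H' \in \HH'} |R(H') - R^\HH(H')| \
	&\le \ \Ex \bigl( 1_V(Y) |f(Y) - f(Y')| \bigr) \\
	&\le \ c \sum_m \Ex \bigl( 1_V(Y) |\psi_m(Y) - \psi_m(Y')| \bigr) .
\end{align*}
Pass from $Y$ to $Y'$ one coordinate at a time. With the other coordinates fixed, $\psi_m$ is a monotone $[0,1]$-valued function of the $i$-th one. Its oscillations on the intervals partitioning $V_i$ sum to at most $1$, and they vanish on single points. Since $P$ is a product measure, the $i$-th step contributes at most $\eta$ to the $m$-th expectation. So the whole expression is at most $3(d-1) d \, c \, \eta$. The supremum of the left-hand side over $\HH'$ is $|R - R^\HH|(V)$.
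\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm:TV}]
\textbf{Step 1.} We have $R_n(A) \to R(A)$ for every box $A$. Indeed, choose intervals $A_i'$ whose endpoints are not atoms of $P_i$ such that $\sum_i P_i(A_i \triangle A_i')$ is as small as we like. Then $R_n(A') \to R(A')$. By the assumption on the marginals, that sum bounds both $|R(A) - R(A')|$ and $\limsup_n |R_n(A) - R_n(A')|$.

\textbf{Step 2.} Let $V$ be regular for $R$, and let $\eta > 0$. By Step~1, the constants $\kappa_n(V)$ for $R_n$ converge to $\kappa(V) > 0$. Choose $\HH$ as in Lemma~\ref{Lem:Histogram}, with all nondegenerate intervals of measure less than $\eta$. Then the lemma applies to $R_n$ as well, for large $n$.

The products of the marginals of $R_n$ converge to $P$ in total variation. Moreover $R_n(H) \to R(H)$ for $H \in \HH$, and $P(H) = 0$ implies $R(H) = 0$. Hence $|R_n^\HH - R^\HH|(V) \to 0$, and
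\[
	\limsup_n |R_n - R|(V) \ \le \ 6 d^2 \kappa(V)^{1-d} \eta .
\]
As $\eta$ is arbitrary, $|R_n - R|(V) \to 0$. By Lemma~\ref{Lem:Factor}(a), finitely many regular boxes cover $W$ up to a set of arbitrarily small $R$-measure. The same reasoning applies to all marginals, so for every $\Lambda$,
\begin{equation}
\label{eq:OneSided}
	\sup_{B \subset W_\Lambda \text{ Borel}} \bigl( R_\Lambda(B) - R_{n,\Lambda}(B) \bigr) \ \to \ 0 .
\end{equation}

\textbf{Step 3.} For a Borel set $A$ consider the cylinders
\[
	E_\Lambda \ := \ \bigl\{ y \in \R^d : y_\Lambda \in \pi_\Lambda(A \cap C_\Lambda) \bigr\} .
\]
By Lemma~\ref{Lem:Ties}, $E_\Lambda \cap C = A \cap C_\Lambda$, and the base of $E_\Lambda$ lies in $W_\Lambda$. We claim that these cylinders are pairwise disjoint. Suppose that $y_\Lambda = x_\Lambda$ and $y_{\Lambda'} = x'_{\Lambda'}$ with $x \in C_\Lambda$ and $x' \in C_{\Lambda'}$. We show $x_j = x_j'$ by induction on $j$. If $j \in \Lambda \cap \Lambda'$, both equal $y_j$. If $j \notin \Lambda$, say, then $x_j = \tau_{ij}(x_i)$ for some $i < j$. As $x_i' = x_i \in Z_{ij}$ and $x' \in C$, we get $x_j' = x_j$. Thus $x = x'$ and $\Lambda = \Lambda'$.

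Now \eqref{eq:OneSided} gives, uniformly in $A$,
\[
	R(A) \ = \ \sum_\Lambda R(E_\Lambda)
	\ \le \ \sum_\Lambda R_n(E_\Lambda) + o(1)
	\ \le \ R_n(A) + R_n(\R^d \setminus C) + o(1) .
\]
Therefore $R_n(\R^d \setminus C) \le \dTV(R_n,R) \le R_n(\R^d \setminus C) + o(1)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{Cor:TV}]
Necessity is clear. The set $\R^d \setminus C$ is a finite union of $R$-null sets, each depending on at most two coordinates. So $R_n(\R^d \setminus C) \to 0$ if the bivariate marginals converge in total variation. If $R \ll P$, then by Corollary~\ref{Cor:AC} this set is covered by the $R$-null sets $\{x_i \notin S_i\}$ and $\{x_i \in Z_{ij}\}$, each of which depends on one coordinate. In both cases Theorem~\ref{Thm:TV} applies.
\end{proof}

\end{document}
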